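# Inference with the scaled Moore-Penrose pseudoinverse: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Boot and Nibbering (2017) asserts that a bias-corrected estimator based on the scaled Moore-Penrose pseudoinverse is asymptotically unbiased and normal in high-dimensional regression. We show that the theorem is false as stated. Under a Toeplitz design, with the lasso as initial estimator, the coverage of a confidence interval tends to zero. We then give a short proof of a corrected theorem under the original assumptions. The corrected expansion has one additional term, which vanishes for uncorrelated regressors, and it yields the original conclusion in every case where that conclusion is true. The proof replaces distribution theory on the Stiefel manifold by one elementary martingale bound. The same bound shows that the original conclusion holds under the full original assumptions for a different approximate inverse, again without tuning parameters.

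**Keywords:** high-dimensional regression, debiased lasso, Moore-Penrose pseudoinverse, random projection, martingale

## 1 Introduction

When a regression has more variables $p$ than observations $n$, confidence intervals are commonly obtained by correcting the lasso with an approximate inverse of the regressor matrix $X$. Zhang and Zhang (2014) and van de Geer et al. (2014) compute this inverse from auxiliary lasso regressions, and Javanmard and Montanari (2014) from convex programs. Boot and Nibbering (2017), henceforth BN, propose to rescale the rows of the Moore-Penrose pseudoinverse instead. Their Theorem 1 states that the remaining bias is negligible for elliptical designs whose covariance matrices have eigenvalues bounded away from zero and infinity.

The difficulty lies in the entries of the projection $P=X'(XX')^{-1}X$. Following Fan and Lv (2008) and Wang and Leng (2016), BN bound the diagonal entries by a Johnson-Lindenstrauss lemma. For the other entries they use the matrix angular central Gaussian distribution, a decomposition of the Stiefel manifold, and a conditioning argument.

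In this paper we bound all entries at once. Removing one observation changes $P$ by a rank-one projection whose entries are of order $1/p$. Each entry of $P$ therefore lies within order $\sqrt n/p$ of its mean. The proof needs only the moments of a normal variable and Markov's inequality. It also dispenses with the restriction that $p/n$ stay away from one, which enters at equation (70) of BN.

The mean of $P$ need not be close to diagonal, however, and **Theorem 1 of BN cannot be proved as stated, because it is false**. Our Theorem 2 gives a counterexample that uses the Toeplitz covariance of their own simulations. We prove two replacements, neither of which adds an assumption. Theorem 1 keeps the estimator and supplies the missing term, which determines exactly when the original conclusion holds. Theorem 3 keeps the whole conclusion and changes the approximate inverse.

Several ingredients come from earlier work. Bühlmann (2013) identified the bias caused by the off-diagonal entries of $P$ and accounted for it through conservative p-values. The leave-one-out martingale is a standard device in random matrix theory (Bai and Silverstein, 2010). Our closest source is Dereziński et al. (2020), who apply it to a trace functional of $P$ and obtain the approximation to the mean of $P$ used in Section 3.3. Their error bound is too coarse for our purposes when $n/p$ is small, so we prove the one we need. The inverse in Theorem 3 is a penalized variant of that of Javanmard and Montanari (2014).

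We have not been able to consult two related texts. One is the correction note of Wang et al. (2021) to Wang and Leng (2016). The other is a later version of BN, titled *Scalable simultaneous inference in high-dimensional linear regression models*, which to our recollection imposes a symmetry assumption on the regressors. We therefore claim no priority for noticing that some restriction is needed. All statements about BN refer to the 2017 version.

Section 2 describes the estimator and Section 3 states the results. Section 4 concludes. The proof of Theorem 1 uses only Appendices A, B.1 and B.2.

**Notation** The columns of $X$ are $x_1,\dots,x_p$, and $e_j$ is the $j$-th coordinate vector. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{\max}$ the largest absolute entry. All projections are orthogonal. Limits are taken as $n\to\infty$ with $p=p_n>n$. A vector is $o_p(1)$ if its maximum norm is. Constants in $O(\cdot)$ depend only on the constants in the assumptions.

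## 2 High-dimensional linear regression

The model is

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

with $\sigma>0$ fixed and $\varepsilon$ independent of the $n\times p$ matrix $X$.

### 2.1 The bias-corrected estimator

Given a $p\times n$ matrix $M$ that depends only on $X$, and an initial estimator $\hat\beta^{\rm init}$, set

$$\hat\beta^c=My-(MX-I_p)\hat\beta^{\rm init}.\tag{2}$$

Substituting (1) gives

$$\sqrt n(\hat\beta^c-\beta)=Z+\Delta,\qquad Z=\sqrt nM\varepsilon,\qquad \Delta=\sqrt n(MX-I_p)(\beta-\hat\beta^{\rm init}).\tag{3}$$

For every such $M$ we have $Z|X\sim N(0,\sigma^2\Omega)$ with $\Omega=nMM'$. Let $s_0$ be the number of nonzero entries of $\beta$. We call the initial estimator *accurate* if

$$\|\hat\beta^{\rm init}-\beta\|_1=O_p\big(s_0\sqrt{(\log p)/n}\big).\tag{4}$$

### 2.2 The scaled pseudoinverse

BN choose

$$M^{\rm MPI}=DX'(XX')^{-1},\qquad D=\operatorname{diag}(1/P_{11},\dots,1/P_{pp}).\tag{5}$$

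This is their definition (7)–(8). The extra factor $n$ in $D$ in the statement of their theorem is a misprint. The theorem claims that, under the assumptions of Section 3.1 and for every accurate initial estimator,

$$\sqrt n(\hat\beta^c-\beta)=Z+o_p(1),\qquad Z|X\sim N(0,\sigma^2\Omega),\qquad \Omega_{jj}=O_p(1).\tag{6}$$

For $M=M^{\rm MPI}$, both the bias and the variance are governed by $P$, since

$$(MX)_{jk}=\frac{P_{jk}}{P_{jj}},\qquad \Omega_{jj}=\frac{n\,x_j'(XX')^{-2}x_j}{P_{jj}^2}\le\frac{n}{\lambda_{\min}(XX')\,P_{jj}}.\tag{7}$$

We will compare $P$ and $MX$ with the nonrandom matrices $T$ and $B$ defined by

$$T=\mathrm E[P],\qquad B_{jk}=T_{jk}/T_{jj}.\tag{8}$$

## 3 Theoretical results

### 3.1 Assumptions

We use the assumptions of BN.

**A1.** *$s_0=o(\sqrt n/\log p)$.*

**A2.** *$X=\Sigma_1^{1/2}W\Sigma_2^{1/2}$, where $WQ$ has the same distribution as $W$ for every fixed orthogonal $p\times p$ matrix $Q$. For some constants $c_W,C_W>0$, the eigenvalues of $WW'/p$ lie in $[1/c_W,c_W]$ with probability at least $1-e^{-C_Wn}$.*

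**A3.** *For $i=1,2$, the eigenvalues of $\Sigma_i$ lie in a fixed interval $[c_{i,1},c_{i,2}]\subset(0,\infty)$.*

The invariance in A2 is the spherical symmetry of BN, as spelled out in their Appendix A.2. We do not need the rows of $W$ to be independent.

Write $\kappa=\lambda_{\max}(\Sigma_2)/\lambda_{\min}(\Sigma_2)$ and $c_0=c_{1,1}c_{2,1}/c_W$. By A2 and A3,

$$\Pr\big(\lambda_{\min}(XX')\ge c_0p\big)\to1.\tag{9}$$

As (5) requires, we take $X$ to have rank $n$. Conditioning on this event preserves A2. We also take $s_0\ge1$, so that A1 gives $\log p=o(\sqrt n)$. The case $\beta=0$ is covered at the end of Appendix B.2.

### 3.2 Bias and normality under the scaled pseudoinverse

The first lemma contains the probabilistic work.

**Lemma 1.** *Suppose A2 and A3 hold.*

*(a) The eigenvalues of $T$ lie in $[n/(\kappa p),\,\kappa n/p]$. If $\Sigma_2$ is diagonal, so is $T$.*

*(b) For fixed unit vectors $u,v$ and $0<x\le n$,*

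$$\Pr\left(|u'(P-T)v|\ge 24\kappa\frac{\sqrt{nx}}{p}\right)\le2e^{-x},\qquad \operatorname{Var}(u'Pv)\le128\kappa^2\frac n{p^2}.\tag{10}$$

The proof is in Appendix B.1. Inserting Lemma 1 into (7) gives the next lemma, as shown in Appendix B.2.

**Lemma 2.** *Suppose A1–A3 hold and $M=M^{\rm MPI}$. Then*

$$\|MX-B\|_{\max}=O_p\big(\sqrt{(\log p)/n}\big),\qquad \max_j\Omega_{jj}=O_p(1).\tag{11}$$

For an accurate initial estimator, Lemma 2 and A1 imply

$$\sqrt n\,\|(MX-B)(\beta-\hat\beta^{\rm init})\|_\infty\le\sqrt n\,\|MX-B\|_{\max}\|\beta-\hat\beta^{\rm init}\|_1=O_p\left(\frac{s_0\log p}{\sqrt n}\right)=o_p(1).$$

Together with (3), this proves the main result.

**Theorem 1.** *Suppose A1–A3 hold, $\hat\beta^{\rm init}$ is accurate, and $M=M^{\rm MPI}$. Then*

$$\sqrt n(\hat\beta^c-\beta)=Z+\sqrt n(B-I_p)(\beta-\hat\beta^{\rm init})+o_p(1),\tag{12}$$

*where $Z|X\sim N(0,\sigma^2\Omega)$, $\Omega=nMM'$ and $\max_j\Omega_{jj}=O_p(1)$. Hence (6) holds if and only if the middle term of (12) is $o_p(1)$. In particular, (6) holds whenever $\Sigma_2$ is diagonal, since then $B=I_p$.*

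The matrix $\Sigma_1$ does not affect $B$, so the dependence between observations allowed by A2 is harmless. Theorem 1 also identifies the designs on which the claim of BN is correct.

**Corollary 1.** *Suppose A1–A3 hold and $M=M^{\rm MPI}$. Then (6) holds for every accurate initial estimator if and only if*

$$s_0\sqrt{\log p}\;\|B-I_p\|_{\max}\to0.\tag{13}$$

The proof is in Appendix B.3.

### 3.3 Failure under correlated regressors

To evaluate (13) we need $B$ in terms of $\Sigma_2$. Define

$$\bar T=\Sigma_2(\Sigma_2+\tau I_p)^{-1},\qquad\text{where }\tau>0\text{ solves }\operatorname{tr}\bar T=n.\tag{14}$$

The solution exists and is unique, because the trace decreases continuously from $p$ to $0$ as $\tau$ grows.

**Lemma 3.** *Suppose A2 and A3 hold. Then $\|T-\bar T\|_2=O(n/p^2)$, and $B_{jk}=\bar T_{jk}/\bar T_{jj}+O(1/p)$ uniformly in $j,k$.*

The proof is in Appendix B.4. Since $\tau\bar T=\Sigma_2-\Sigma_2\bar T$ and $\|\bar T\|_2=O(n/p)$, it follows that

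$$B_{jk}=(\Sigma_2)_{jk}/(\Sigma_2)_{jj}+O(n/p).$$

Thus the pseudoinverse removes almost none of the correlation between regressors when $p/n$ is large. For $p\ge n^{3/2}$, condition (13) is equivalent to $s_0\sqrt{\log p}\,\max_{j\ne k}|(\Sigma_2)_{jk}|\to0$.

The failure also occurs for the initial estimator that BN use, namely the lasso, which minimizes $n^{-1}\|y-Xb\|_2^2+\lambda\|b\|_1$. We take the penalty level from their Lemma 2.

**Theorem 2.** *Fix $0<\rho<1$. Let the rows of $X$ be independent $N(0,\Sigma_2)$ with $(\Sigma_2)_{jk}=\rho^{|j-k|}$, where $p\ge2n$ and $\log p=o(\sqrt n)$. Let $\beta=e_1$ and $M=M^{\rm MPI}$, and let $\hat\beta^{\rm init}$ be the lasso with $\lambda=8\sigma\sqrt{(\log p)/n}$. Then A1–A3 hold and $\hat\beta^{\rm init}$ is accurate, but*

$$\Pr\left(\Delta_2\ge\tfrac12\rho\sigma\sqrt{\log p}\right)\to1.$$

*Consequently (6) fails, and for every fixed $z>0$ the interval $\hat\beta^c_2\pm z\sigma\sqrt{\Omega_{22}/n}$ contains $\beta_2$ with probability tending to zero.*

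The proof is in Appendix B.5. The choice $\rho=0.9$, $p=2n$ is the Toeplitz design simulated by BN. Their tables average over coefficients at $n=100$, whereas Theorem 2 concerns a single coefficient next to an active one, so the two do not conflict.

The error in the original proof occurs in equation (67) of BN, where a conditioning event is dropped. That event forces one coordinate of a normal vector to be of order $\sqrt n$. It thereby shifts every correlated coordinate, while their bound (68) uses the unconditional distribution.

### 3.4 An approximate inverse valid under the original assumptions

The bias bound involves the maximum norm of the rows of $MX-I_p$, whereas the pseudoinverse minimizes their Euclidean norm. This suggests taking as the $j$-th row of $M$ the transpose of

$$m_j=\arg\min_{m\in\mathbb R^n}F_j(m),\qquad F_j(m)=\|X'm-e_j\|_\infty^2+\|m\|_2^2\log p.\tag{15}$$

The program is strictly convex and contains no unknown constant.

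**Theorem 3.** *Suppose A1–A3 hold, $\hat\beta^{\rm init}$ is accurate, and $M$ is given by (15). Then (6) holds, and $\max_j\Omega_{jj}=O_p(1)$.*

Appendix B.6 derives this from Lemma 1. The price is that $M$ no longer has a closed form.

## 4 Conclusion

One martingale bound for the projection onto the row space of $X$ determines both the bias and the order of the variance of the scaled pseudoinverse estimator. It shows that $M^{\rm MPI}X$ concentrates around a matrix $B$ that in general differs from the identity. The theorem of BN is valid exactly under condition (13), which includes all designs with uncorrelated columns. When (13) fails, the intervals can have vanishing coverage, and the inverse (15) restores their validity.

## References

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2nd edition.

Boot, T. and Nibbering, D. (2017). Inference in high-dimensional linear regression models. Tinbergen Institute Discussion Paper 2017-032/III. See also arXiv:1703.03282.

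Bühlmann, P. (2013). Statistical significance in high-dimensional linear models. *Bernoulli*, 19(4):1212–1242.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B*, 70(5):849–911.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15(1):2869–2909.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics*, 42(3):1166–1202.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

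Wang, X. and Leng, C. (2016). High dimensional ordinary least squares projection for screening variables. *Journal of the Royal Statistical Society: Series B*, 78(3):589–611.

Wang, X., Leng, C., and Boot, T. (2021). Correction note to Wang and Leng (2016). *Journal of the Royal Statistical Society: Series B*, 83.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B*, 76(1):217–242.

## A Preliminary lemmas

### A.1 The row space

**Lemma 4.** *Under A2 and A3, $P$ is distributed as the projection onto the span of $n$ independent $N(0,\Sigma_2)$ vectors. Likewise, $I_p-P$ is distributed as the projection onto the span of $p-n$ independent $N(0,\Sigma_2^{-1})$ vectors.*

Proof: Let $L$ be the row space of $W$. The ranges of $P$ and $I_p-P$ are $\Sigma_2^{1/2}L$ and $\Sigma_2^{-1/2}L^\perp$. By A2, both $L$ and $L^\perp$ have rotation-invariant distributions. There is only one such distribution on the subspaces of a given dimension, and the span of independent standard normal vectors has it. ■

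### A.2 A moment bound

**Lemma 5.** *Let $w$ be a centered normal vector in an $r$-dimensional subspace of $\mathbb R^p$, whose covariance on that subspace has condition number at most $\kappa$. Put $h=w/\|w\|_2$. For unit vectors $u,v\in\mathbb R^p$ and integers $k\ge1$,*

$$\mathrm E|u'hh'v|^k\le k!\,(2\kappa/r)^k.$$

Proof: By the Cauchy-Schwarz inequality it suffices to treat $u=v$. Write $w=Ag$ with $g\sim N(0,I_r)$, and let $a$ be a unit vector of which $A'u$ is a multiple. Then

$$(u'h)^2=\frac{(u'Ag)^2}{\|Ag\|_2^2}\le\kappa\frac{(a'g)^2}{\|g\|_2^2}.$$

The length and direction of $g$ are independent, and $\mathrm E\|g\|_2^{2k}\ge r^k$ by Jensen's inequality. Hence

$$\mathrm E\frac{(a'g)^{2k}}{\|g\|_2^{2k}}=\frac{\mathrm E(a'g)^{2k}}{\mathrm E\|g\|_2^{2k}}\le\frac{1\cdot3\cdots(2k-1)}{r^k}\le k!\,(2/r)^k.\qquad■$$

## B Proofs

### B.1 Proof of Lemma 1

**The mean** Let the columns of $U$ be an orthonormal basis of the row space of $W$, so that

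$$P=\Sigma_2^{1/2}U(U'\Sigma_2U)^{-1}U'\Sigma_2^{1/2}.$$

The eigenvalues of $U'\Sigma_2U$ lie between the extreme eigenvalues of $\Sigma_2$, and $\mathrm E[UU']=(n/p)I_p$ by rotation invariance. Therefore

$$\frac np\,\frac{\Sigma_2}{\lambda_{\max}(\Sigma_2)}\preceq T\preceq\frac np\,\frac{\Sigma_2}{\lambda_{\min}(\Sigma_2)}.$$

If $\Sigma_2$ is diagonal, replacing $x_j$ by $-x_j$ preserves the distribution of $X$ and changes the sign of $P_{jk}$ for $k\ne j$. Thus $T_{jk}=0$, which proves (a).

**The fluctuations** Let $m=\min(n,p-n)\le p/2$. The matrices $P$ and $I_p-P$ have the same fluctuations up to sign. By Lemma 4, it therefore suffices to prove (10) for the projection $\Pi$ onto the span of $m$ independent centered normal vectors $w_1,\dots,w_m$ whose covariance has condition number $\kappa$.

Let $\Pi_i$ be the projection onto the span of all these vectors except $w_i$. One Gram-Schmidt step gives

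$$\Pi=\Pi_i+h_ih_i',\qquad h_i=\frac{(I_p-\Pi_i)w_i}{\|(I_p-\Pi_i)w_i\|_2}.$$

Given the other vectors, $(I_p-\Pi_i)w_i$ is centered normal in a subspace of dimension $p-m+1\ge p/2$. Its covariance is the compression of that of $w_i$ to this subspace, so its condition number is at most $\kappa$. By Lemma 5, $\xi_i=u'h_ih_i'v$ satisfies

$$\mathrm E\big[|\xi_i|^k\,\big|\,w_l,\ l\ne i\big]\le k!\,(4\kappa/p)^k.\tag{16}$$

Let $\mathrm E_i$ denote expectation given $w_1,\dots,w_i$. Since $\Pi_i$ does not involve $w_i$,

$$S:=u'(\Pi-\mathrm E\Pi)v=\sum_{i=1}^m\delta_i,\qquad \delta_i=(\mathrm E_i-\mathrm E_{i-1})\,u'\Pi v=(\mathrm E_i-\mathrm E_{i-1})\,\xi_i.$$

Put $b=8\kappa/p$. Jensen's inequality and (16) give

$$\mathrm E_{i-1}|\delta_i|^k\le2^k\,\mathrm E_{i-1}|\xi_i|^k\le k!\,b^k.$$

Martingale differences are uncorrelated, so $\operatorname{Var}S\le2nb^2$. This is the variance bound.

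The tail bound follows by Bernstein's argument. For $|s|\le1/(2b)$,

$$\mathrm E_{i-1}e^{s\delta_i}\le1+\sum_{k\ge2}(|s|b)^k\le e^{2s^2b^2},\qquad\text{so}\qquad\mathrm Ee^{sS}\le e^{2ns^2b^2}.$$

Markov's inequality with $s=\pm\sqrt{x/n}/(2b)$ yields $\Pr(|S|\ge3b\sqrt{nx})\le2e^{x/2-3x/2}=2e^{-x}$. ■

### B.2 Proof of Lemma 2

Put $\eta=42\kappa^2\sqrt{(\log p)/n}$, and let $n$ be so large that $\eta\le1/2$. Apply (10) with $x=3\log p\le n$ to all $p^2$ pairs $(e_j,e_k)$. With probability at least $1-2/p$,

$$|P_{jk}-T_{jk}|\le\eta\,\frac n{\kappa p}\le\eta\,T_{jj}\qquad\text{for all }j,k.$$

On this event $P_{jj}\ge T_{jj}/2\ge n/(2\kappa p)$. Lemma 1(a) gives $|B_{jk}|\le\kappa^2$, so

$$\left|\frac{P_{jk}}{P_{jj}}-B_{jk}\right|=\frac{|(P_{jk}-T_{jk})-B_{jk}(P_{jj}-T_{jj})|}{P_{jj}}\le2(1+\kappa^2)\eta.$$

If the event in (9) also occurs, then (7) gives $\Omega_{jj}\le2\kappa/c_0$ for all $j$. ■

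**The case $\beta=0$** Here A1 does not restrict $p$, but (6) still holds. Indeed, (4) gives $\Delta=0$ with probability tending to one. For each $j$, (10) with $x=n/(48\kappa^2)^2$ gives $\Pr(P_{jj}\ge n/(2\kappa p))\to1$, and hence $\Omega_{jj}=O_p(1)$.

### B.3 Proof of Corollary 1

By (4), the middle term of (12) has maximum norm $O_p(s_0\sqrt{\log p}\,\|B-I_p\|_{\max})$. So (13) is sufficient.

Conversely, let column $k$ of $B-I_p$ contain an entry of largest absolute value. If $\tilde\beta$ is accurate, so is $\tilde\beta+s_0\sqrt{(\log p)/n}\,e_k$. The middle terms of (12) for these two estimators differ by a nonrandom vector of maximum norm $s_0\sqrt{\log p}\,\|B-I_p\|_{\max}$. If both terms are $o_p(1)$, then (13) follows. ■

### B.4 Proof of Lemma 3

We differentiate along a symmetry of the distribution, as is done for the loop equations of random matrix theory. The first claim is invariant under an orthogonal change of basis, so assume $\Sigma_2=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Then $T=\operatorname{diag}(t_1,\dots,t_p)$ by Lemma 1(a), with $0\le t_j\le1$ and $\sum_jt_j=n$.

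Fix $i\ne j$ and put $A=\lambda_ie_ie_j'-\lambda_je_je_i'$. Since $A\Sigma_2+\Sigma_2A'=0$, the map $e^{sA}$ preserves the distribution $N(0,\Sigma_2)$. Let $Y_s=e^{sA}X'$ and $P_s=Y_s(Y_s'Y_s)^{-1}Y_s'$. By Lemma 4, the distribution of $P_s$ does not depend on $s$. Moreover,

$$\frac{d}{ds}P_s=(I_p-P_s)AP_s+P_sA'(I_p-P_s).$$

This derivative is bounded, so its expectation is zero. Its $(i,j)$ entry at $s=0$ equals

$$\lambda_i(1-P_{ii})P_{jj}-\lambda_j(1-P_{jj})P_{ii}-(\lambda_i-\lambda_j)P_{ij}^2.$$

Taking expectations, and using $\mathrm EP_{ij}=0$ and the variance bound in (10), we obtain

$$\lambda_i(1-t_i)t_j-\lambda_j(1-t_j)t_i=(\lambda_i-\lambda_j)\big[\operatorname{Var}P_{ij}+\operatorname{Cov}(P_{ii},P_{jj})\big]=O(n/p^2).\tag{17}$$

This holds trivially for $j=i$ as well.

Put $\tau_0=n^{-1}\sum_j\lambda_j(1-t_j)$. Summing (17) over $j$ and dividing by $n$ gives $\lambda_i-(\lambda_i+\tau_0)t_i=O(1/p)$. Since $\tau_0\ge c_{2,1}(p-n)/n$, we have $\lambda_i+\tau_0\ge c_{2,1}p/n$. Therefore

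$$t_i=\frac{\lambda_i}{\lambda_i+\tau_0}+O(n/p^2).\tag{18}$$

It remains to replace $\tau_0$ by $\tau$. The $p$ differences

$$\frac{\lambda_i}{\lambda_i+\tau_0}-\frac{\lambda_i}{\lambda_i+\tau}=\frac{(\tau-\tau_0)\lambda_i}{(\lambda_i+\tau_0)(\lambda_i+\tau)}$$

have a common sign and are within a factor $\kappa^3$ of one another. Their sum is $O(n/p)$, by (18) and $\operatorname{tr}T=\operatorname{tr}\bar T$. Each is therefore $O(n/p^2)$, which proves the first claim.

The second claim follows in the original basis from $T_{jj}\ge n/(\kappa p)$ and $|T_{jk}|\le\kappa n/p$. ■

### B.5 Proof of Theorem 2

**The assumptions** A1 holds because $s_0=1$. The matrix $(1-\rho^2)\Sigma_2^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and adjacent entries $-\rho$. The absolute row sums of both $\Sigma_2$ and $\Sigma_2^{-1}$ are at most $(1+\rho)/(1-\rho)$, and so are their eigenvalues. This gives A3, with $\Sigma_1=I_n$.

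The matrix $W$ has independent standard normal entries. Its singular values lie within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). Taking $t=\sqrt n/4$ and using $p\ge2n$ gives A2 for large $n$.

**The entry $B_{21}$** The $(2,1)$ entry of the identity $\bar T(I_p+\tau\Sigma_2^{-1})=I_p$ reads

$$(1-\rho^2+\tau)\,\bar T_{21}=\rho\tau\,\bar T_{22}.$$

The smallest eigenvalue of $\bar T$ is at most $n/p\le1/2$, so $\tau\ge\lambda_{\min}(\Sigma_2)\ge(1-\rho)/(1+\rho)$. Hence

$$\frac{\bar T_{21}}{\bar T_{22}}=\frac{\rho}{1+(1-\rho^2)/\tau}\ge\frac{\rho}{1+(1+\rho)^2}\ge\frac\rho5.$$

Lemmas 2 and 3 now give

$$(MX)_{21}\ge\rho/5+o_p(1).\tag{19}$$

**The lasso** Put $\ell=\sigma\sqrt{(\log p)/n}$, so that $\lambda/2=4\ell$, and define

$$d=\frac{4n\ell-x_1'\varepsilon}{\|x_1\|_2^2}=4\ell\,(1+o_p(1)).$$

We show that the lasso equals $(1-d)e_1$ with probability tending to one. The residual of this candidate is $r=\varepsilon+dx_1$. By construction $x_1'r/n=4\ell$, and $1-d>0$ with probability tending to one. The optimality conditions therefore hold once

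$$\max_{k\ge2}|x_k'r|/n<4\ell.\tag{20}$$

Write $x_k=\rho^{k-1}x_1+z_k$, with $z_k$ independent of $x_1$. Given $x_1$, the variable $z_k'x_1$ is centered normal with variance at most $\|x_1\|_2^2$. Given $\varepsilon$, the variable $x_k'\varepsilon$ is $N(0,\|\varepsilon\|_2^2)$. A union bound at $\sqrt{3\log p}$ standard deviations gives

$$\max_k|x_k'x_1/n-\rho^{k-1}|=o_p(1),\qquad\Pr\Big(\max_k|x_k'\varepsilon|/n\le2\ell\Big)\to1.$$

Fix $K$ with $\rho^K\le1/4$. Uniformly over $k>K$, these bounds give $|x_k'r|/n\le(3+o_p(1))\ell$. For each of the finitely many $2\le k\le K$, we have $x_k'\varepsilon/n=O_p(n^{-1/2})=o_p(\ell)$, so $|x_k'r|/n\le(4\rho+o_p(1))\ell$. Thus (20) holds with probability tending to one.

All lasso solutions have the same residual, because the loss is strictly convex in $Xb$. The strict inequality (20) forces each of them to vanish outside the first coordinate, so the solution is unique. Its $l_1$ error is $|d|=O_p(\ell)$, and hence it is accurate.

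**The bias** With probability tending to one, $\beta-\hat\beta^{\rm init}=de_1$. By (3) and (19),

$$\Delta_2=\sqrt n\,(MX)_{21}\,d\ge\big(\tfrac45\rho+o_p(1)\big)\,\sigma\sqrt{\log p}.$$

Lemma 2 gives $\Omega_{22}=O_p(1)$, and hence $Z_2=O_p(1)$. Therefore $\sqrt n(\hat\beta_2^c-\beta_2)$ tends to infinity in probability, while $z\sigma\sqrt{\Omega_{22}}=O_p(1)$. ■

### B.6 Proof of Theorem 3

It suffices to exhibit vectors at which the $F_j$ are small. Put $u_j=T^{-1}e_j$ and $m_j^*=(XX')^{-1}Xu_j$. Then

$$X'm_j^*-e_j=(P-T)u_j,\qquad\|m_j^*\|_2^2\le\frac{u_j'Pu_j}{\lambda_{\min}(XX')}.$$

By Lemma 1(a), both $\|u_j\|_2$ and $u_j'Tu_j$ are at most $\kappa p/n$. Apply (10) with $x=3\log p$ to the $p^2+p$ pairs $(e_k,u_j)$ and $(u_j,u_j)$, after normalizing $u_j$. This gives

$$\max_j\|(P-T)u_j\|_\infty=O_p\big(\sqrt{(\log p)/n}\big),\qquad\max_ju_j'Pu_j=O_p(p/n).$$

With (9), we obtain $\max_jF_j(m_j)\le\max_jF_j(m_j^*)=O_p((\log p)/n)$. Both terms of $F_j$ are nonnegative, so

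$$\|MX-I_p\|_{\max}=O_p\big(\sqrt{(\log p)/n}\big),\qquad\max_j\Omega_{jj}=n\max_j\|m_j\|_2^2=O_p(1).$$

Finally, (3), (4) and A1 give $\|\Delta\|_\infty=O_p(s_0\log p/\sqrt n)=o_p(1)$. ■
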